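\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\grid}{\mathcal G}

\begin{document}

\title{Side-Access Retrieval Sequencing: An Approximation Scheme for Every
Fixed Number of Stacks and APX-Hardness in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a compact storage system with side access, a robot reaches a requested
bin through a tunnel that is opened by lifting the bins in its way. The
retrieval sequencing problem asks for an order of $n$ requested bins in $m$
stacks, retrieved one per cycle, that minimizes the total number of lifted
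bins. For every fixed $m$, we give an efficient polynomial-time
approximation scheme. When $m$ is part of the input, we prove that the
problem is APX-hard, even if all stacks have the same height. No
approximation scheme then exists unless $\mathrm P=\mathrm{NP}$. We also
show that every optimal order consists of left-to-right sweeps at decreasing
levels, with feasibility conditions that separate by stack. If no stack
contains more than $q$ requested bins, this structure yields an exact
$O(mn^q)$-time algorithm. In particular, systems of bounded height can be
optimized in polynomial time for any number of stacks. Finally, if two or
more bins may be retrieved in one cycle, the problem is APX-hard already for
$q=3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A compact storage system keeps its bins in adjacent vertical stacks without
permanent aisles. In a system with side access, an aisle is created when it
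is needed. The bins that block a requested bin, called a target, are lifted,
and a robot drives to the target over the bins that stay in place. After the
target has been removed, the lifted bins are set down. Such a cycle uses one
unit of energy per lifted bin.

We study the order in which a given list of targets should be retrieved.
Removing a target near the entry makes later cycles cheaper, but it also
lowers the surface on which the robot drives and may cut off targets farther
away. Such a target can sometimes be reached again by first removing targets
beneath it. Our aim is to determine when these effects permit an efficient
retrieval policy with optimal or nearly optimal energy expenditure.

\paragraph{Previous work.}
\citet{FGGN} formulate the Side-Access Compact Retrieval Problem (SACRP), in
which one cycle may serve several targets. They prove strong NP-completeness
by a reduction with three stacks, and they propose exact methods and a
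greedy heuristic. \citet{Gul} isolates the case of one target per cycle. She
writes the energy as a constant plus a pairwise penalty, shows that optimal
orders are laminar within each stack, and solves the two-stack problem in
$O(n^6)$ time. For three stacks, she optimizes over a recursive class of
orders that she conjectures to contain an optimum. Her paper closes with
three further questions: whether the problem is polynomial for every fixed
number of stacks, whether it is NP-hard for a variable number of stacks, and
how a limit on the number of targets per cycle affects energy and
computational effort.

In related stacking models, blocking items are relocated instead of lifted;
see the survey of \citet{LK}. The number of stacks matters there as well.
For instance, the Block Retrieval Problem is NP-hard in general and
polynomial when this number is fixed \citep{BRP}. We are not aware of an
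earlier approximation scheme or inapproximability result for side-access
retrieval.

\paragraph{Our Contribution.}
Let $m$ be the number of stacks, $n$ the number of targets, and $q$ the
largest number of targets in one stack. Our main result is that, with one
target per cycle, a polynomial-time approximation scheme exists for every
fixed $m$ but not for variable $m$, unless $\mathrm P=\mathrm{NP}$. The
scheme finds an order within a factor $1+\varepsilon$ of the minimum energy
in time $f(m,\varepsilon)\,n^{2m+1}$ (Theorem~\ref{thm:scheme}). The lower
bound is an APX-hardness result that holds for stacks of equal height
(Theorem~\ref{thm:apx}). This answers the second question of \citet{Gul} in
a stronger form, and it answers the approximate version of the first. We
make no claim about exact solvability for fixed $m\ge3$.

Bounding $q$ instead of $m$ permits exact optimization. We prove that every
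optimal order is a sequence of left-to-right sweeps at decreasing levels
(Theorem~\ref{thm:sweep}). In this representation, each stack has its own
feasibility conditions, and the stacks interact only through the objective.
We obtain an exact $O(mn^q)$-time algorithm (Theorem~\ref{thm:exact}). It is
polynomial for racks of bounded height and arbitrary length, and for pick
lists with boundedly many targets per stack in racks of arbitrary size.

This tractability depends on retrieving one target at a time. For every
limit $c\ge2$ on the number of targets per cycle, and for the SACRP itself,
the problem is APX-hard when $q=3$ (Theorem~\ref{thm:batch}). Thus, for
every fixed $q\ge3$, the complexity changes exactly between one and two
targets per cycle.

Section~\ref{sec:model} states the problem, and Section~\ref{sec:sweeps}
derives the structure of optimal orders. Sections~\ref{sec:exact}
and~\ref{sec:scheme} present the algorithms. Sections~\ref{sec:apx}
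and~\ref{sec:batch} give the hardness results, and
Section~\ref{sec:conclusion} lists open problems. The longer proofs are
collected in the appendix.

\section{Problem Statement and Preliminaries}\label{sec:model}

\subsection{The Retrieval Sequencing Problem}

We use the model of \citet{Gul}. The stacks are numbered $1,\dots,m$ from
the entry, which is on the left. Stack $t$ initially holds $n(t)$ bins at
heights $0,\dots,n(t)-1$. A target $b$ lies in stack $s(b)$ at initial
height $h(b)$. Stack $t$ contains $m_t$ targets, so $n=\sum_tm_t$ and
$q=\max_tm_t$. Heights are encoded in binary, and running times count
arithmetic operations. We assume $n\ge2$.

A \emph{retrieval order} $\pi$ is a permutation of the targets, and
$a\prec b$ means that $a$ is retrieved before $b$. When a target is removed,
the bins above it drop by one level. Let $y_b$ be the height of $b$ when it
is retrieved. This height depends only on the order within stack $s(b)$. The
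order is \emph{feasible} if, whenever a target $b$ is retrieved, every stack
$t<s(b)$ contains at least $y_b$ bins. The cycle of $b$ lifts all bins at
height $y_b$ or above in these stacks, together with the bins above $b$. The
energy $E(\pi)$ is the number of lifted bins, summed over all cycles, and
$\OPT$ is its minimum over feasible orders.

If any order is feasible, then so is the order that empties the stacks from
right to left, each from bottom to top \citep[Lemma~1]{FGGN}. We therefore
consider feasible instances only.

\subsection{Energy and Inversions}

Let $u_b$ be the number of non-targets above $b$, and let $a_b$ be the
number of targets that are still above $b$ when it is retrieved. The
\emph{depth} $d_b=u_b+a_b$ is the number of bins that the cycle of $b$ lifts
in its own stack. Hence
\begin{equation}\label{eq:depth}
E(\pi)\ \ge\ \sum_b d_b .
\end{equation}
A \emph{cross inversion} is a pair of targets $a,b$ with $s(a)<s(b)$ and
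$b\prec a$. Let $I(\pi)$ be the number of cross inversions.

\begin{lemma}[Penalty identity; \citealp{Gul}]\label{lem:penalty}
There is a constant $K_0$, depending only on the instance, such that every
feasible order satisfies
\[
E(\pi)=K_0+P(\pi),\qquad P(\pi):=I(\pi)+\sum_b s(b)\,a_b .
\]
\end{lemma}

\begin{proof}
The cycle of $b$ lifts
$\sum_{t\le s(b)}n(t)-\#\{a\prec b:s(a)\le s(b)\}-s(b)y_b-1$ bins. The
cardinalities in this expression sum to $\binom n2-I(\pi)$. Within one
stack, $\sum_b(h(b)-y_b)=\sum_ba_b$, since both sides count the pairs whose
lower target is retrieved first.
\end{proof}

The constant $K_0$ can be negative, and $\OPT$ can be much smaller than the
optimal penalty. An approximation of the penalty therefore need not
approximate the energy. Our scheme charges its errors to the depths
in~\eqref{eq:depth} instead.

\section{The Sweep Structure of Optima}\label{sec:sweeps}

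We first separate the feasibility conditions of different stacks
(Section~\ref{sec:plans}). We then solve the problem that remains within one
stack (Section~\ref{sec:greedy}). Both results hold for every $m$ and $q$.

\subsection{Plans and Sweep Orders}\label{sec:plans}

Let $\lambda_s:=\min_{t\le s}n(t)$. No target in stack $s$ can be retrieved
at a height above $\lambda_s$.

\begin{definition}[Plan]\label{def:plan}
A \emph{plan} specifies, for each stack, an order of its targets and integer
\emph{levels} $\varphi_b$ that are nonincreasing along this order. If $b$ is
the $k$th target in the order of stack $s$, we require
\begin{equation}\label{eq:plan}
y_b\ \le\ \varphi_b\ \le\ \min\bigl(\lambda_s,\ n(s)-k\bigr).
\end{equation}
The \emph{sweep order} of the plan retrieves the targets by decreasing
level. Targets of equal level are retrieved from left to right and, within a
stack, in the specified order.
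\end{definition}

Condition~\eqref{eq:plan} involves the decisions of only one stack. For a
plan and an integer $\varphi\le n(t)$, define
\[
n_t(\varphi):=n(t)-\#\{b:s(b)=t,\ \varphi_b\ge\varphi\}.
\]
Applying~\eqref{eq:plan} to the last target counted here, if there is one,
gives
\begin{equation}\label{eq:above}
n_t(\varphi)\ge\varphi .
\end{equation}

\begin{theorem}[Sweep decomposition]\label{thm:sweep}
\emph{(a)} The sweep order of every plan is feasible. When $b$ is retrieved,
each stack $t<s(b)$ contains $n_t(\varphi_b)$ bins. Targets $a,b$ with
$s(a)<s(b)$ form a cross inversion exactly when $\varphi_a<\varphi_b$.

\emph{(b)} Given a feasible order $\pi$, one can compute in polynomial time
a plan whose sweep order has energy at most $E(\pi)$ and whose levels
satisfy
\begin{equation}\label{eq:window}
\lambda_{s(b)}-q\ \le\ \varphi_b\ \le\ \lambda_{s(b)} .
\end{equation}
If $\pi$ is optimal, then $\pi$ itself is the sweep order of such a plan.
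\end{theorem}

The proof, in Appendix~\ref{app:sweep}, rests on an exchange argument. Once
a retrieval has left some stack with $L$ bins, an optimal order never again
retrieves a target above height $L$, even to the left of that stack.

\subsection{The Order Within a Stack}\label{sec:greedy}

Consider a stack $s$ with $p$ targets, numbered $1,\dots,p$ from top to
bottom, so that $u_1\le\dots\le u_p$. If the $k$th retrieval from this stack
has depth $d$, then it takes place at height $n(s)-k-d$. Suppose that this
height must not exceed $\varphi_k$, where $\varphi_1\ge\dots\ge\varphi_p$
and $\varphi_k\le n(s)-k$. Equivalently, the depth must be at least the
\emph{demand} $z_k:=n(s)-k-\varphi_k$. The demands satisfy
\begin{equation}\label{eq:demand}
z_k\ge0,\qquad z_{k+1}\ge z_k-1 .
\end{equation}

Append dummy targets $p+1,p+2,\dots$ with $u_i=\infty$. We keep the
unretrieved targets in an increasing list whose positions are numbered from
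$0$. A \emph{selection} removes one entry in each step $k=1,\dots,p$. It may
remove entry $i$ from position $a$ only if $u_i+a\ge z_k$. A selection is
\emph{proper} if it removes no dummy. The proper selections are exactly the
orders that meet the demands, and the position from which $b$ is removed is
$a_b$.

The \emph{greedy selection} always uses the smallest permitted position. We
denote this position in step $k$ by $a_k$, and the entry in position $j$
after step $k$ by $r_j(k)$. Initially, $r_j(0)=j+1$.

\begin{lemma}[Independent positions]\label{lem:greedy}
For demands satisfying~\eqref{eq:demand}, the following statements hold.

\emph{(a)} We have $a_{k+1}\ge a_k-1$.

\emph{(b)} We have $a_k\le j$ if and only if $u_{r_j(k-1)}+j\ge z_k$. In
this case $r_j(k)=k+j+1$, and otherwise $r_j(k)=r_j(k-1)$.

\emph{(c)} In step $k$, every selection uses a position of at least $a_k$. A
proper selection exists if and only if $r_0(p)=p+1$, and in that case the
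greedy selection is proper.
\end{lemma}

Appendix~\ref{app:sweep} contains the proof. Part~(a) is the form that the
laminarity property of \citet{Gul} takes here. Part~(c) shows that the
preference for high targets in the heuristics of \citet{FGGN} and
\citet{Gul} is optimal within a stack once the demands are known. Our
approximation scheme relies on part~(b): the entry in any one position can
be updated without knowing the entries in the other positions.

\section{Few Targets per Stack: An Exact Algorithm}\label{sec:exact}

Theorem~\ref{thm:sweep} allows a dynamic program to process one entire stack
at a time. By~\eqref{eq:window}, each stack needs only $q+1$ consecutive
levels, and this window never moves upward as the stack index increases.

\begin{theorem}[Exact algorithm]\label{thm:exact}
If every stack contains at most $q$ targets, an optimal retrieval order can
be computed in $O(mn^q)$ time.
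\end{theorem}

\begin{proof}
We minimize the penalty over plans satisfying~\eqref{eq:window}. For a plan
of stacks $1,\dots,s$, let $c_s(\varphi)$ be the number of their targets
with level less than $\varphi$. By~\eqref{eq:window}, $c_s(\varphi)=0$ for
$\varphi\le\lambda_s-q$. The monotone vector
\[
\bigl(c_s(\lambda_s-q+1),\dots,c_s(\lambda_s)\bigr)
\]
therefore determines $c_s(\varphi)$ for every $\varphi\le\lambda_s$. We use
this vector as the state and store the least penalty with which it can be
reached. The initial state is $c_0\equiv0$.

A transition chooses the levels $\varphi_1\ge\dots\ge\varphi_{m_s}$ of the
next stack $s$, subject to
$\lambda_s-q\le\varphi_k\le\min(\lambda_s,n(s)-k)$. We discard the choice if
the greedy selection is not proper. Otherwise, this selection is a best
order for the stack by Lemma~\ref{lem:greedy}(c). By
Theorem~\ref{thm:sweep}(a), the transition adds
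\[
\sum_{k=1}^{m_s}\bigl(s\,a_k+c_{s-1}(\varphi_k)\bigr)
\]
to the penalty. Since $\lambda_s$ is nonincreasing in $s$, both this amount
and the new state are determined by the old state and the chosen levels.
Theorem~\ref{thm:sweep} shows that the best final state gives an optimal
order.

Each stage has at most $\binom{n+q}{q}\le(2n)^q/q!$ states. Each state has
at most $\binom{2q}{q}\le4^q$ transitions, which take $O(q^2)$ time each.
The bound follows because $q^28^q/q!$ is bounded.
\end{proof}

A coarser version of this dynamic program applies when both $m$ and $q$ are
unrestricted.

\begin{proposition}[Additive approximation]\label{prop:additive}
For $0<\varepsilon\le1$, a feasible order of energy at most
$\OPT+\varepsilon n^2$ can be computed in time $m\,n^{O(1/\varepsilon)}$.
\end{proposition}

\begin{proof}
Sort the $n$ levels of an optimal plan satisfying~\eqref{eq:window}, and
mark every $\lceil\varepsilon n\rceil$th one. This marks at most
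$1/\varepsilon$ of at most $n(n+1)$ candidate values, so we can enumerate
the marks. Partition the integers into \emph{buckets}: the marked values and
the maximal intervals of unmarked values. The optimal plan has at most
$\varepsilon n$ targets in each unmarked bucket. For any plan with this
property, ignoring the cross inversions inside buckets lowers the penalty by
at most $\varepsilon n^2$, since a marked bucket contains none. It suffices
to minimize this reduced penalty over such plans.

Process the stacks from left to right, using the numbers of targets in the
$O(1/\varepsilon)$ buckets as the state. A transition chooses these numbers
for the next stack, which determines the bucket of each of its steps. Give
each step the highest level in its bucket allowed by the upper bound
in~\eqref{eq:plan}, and apply the greedy selection. Discard the transition
if no such level exists or if the selection is not proper. Higher levels
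only reduce the demands, so this choice is optimal by
Lemma~\ref{lem:greedy}(c). The cross inversions between different buckets
are determined by the state and the chosen numbers. There are
$n^{O(1/\varepsilon)}$ states and transitions per stack.
\end{proof}

\section{A Fixed Number of Stacks: An Approximation Scheme}\label{sec:scheme}

We now allow any number of targets per stack and process the retrievals in
chronological order. A stack has exponentially many possible sets of
remaining targets. We replace this set by a short record
(Section~\ref{sec:records}) and bound the resulting loss
(Section~\ref{sec:guarantee}). Rounding in a dynamic program is a classical
technique \citep{IK}. Here a small rounding error could make a target
unreachable. Lemma~\ref{lem:greedy} removes this difficulty, because
feasibility depends only on position $0$, which we track exactly.

\subsection{Records and the Dynamic Program}\label{sec:records}

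Fix $0<\varepsilon\le1$. Every order has a penalty between $0$ and $mn^2$.
If some target has $u_b>mn^2/\varepsilon$, then by~\eqref{eq:depth} every
feasible order has energy at most $(1+\varepsilon)\OPT$. We may therefore
assume that $u_b\le mn^2/\varepsilon$ for all $b$.

Let $\delta$ be the largest power of $1/2$ with
$\delta\le\varepsilon/(21m)$. The \emph{grid} $\grid$ consists of the
numbers $g_0=0$ and $g_{i+1}=\lfloor(1+\delta)g_i\rfloor+1$, up to the first
one that is at least $n$. For an integer $x\ge0$, let $\lceil x\rceil_\grid$
be the smallest grid value that is at least $\min(x,n)$. Then
\begin{equation}\label{eq:grid}
|\grid|=O(\delta^{-1}\log n),\qquad \lceil x\rceil_\grid\le(1+\delta)x .
\end{equation}
The \emph{scales} are the numbers $\omega=1,2,4,\dots$, up to the first one
that is at least $mn^2/\varepsilon$. For a scale $\omega$, put
\[
\Delta(\omega):=\max(1,\delta\omega),\qquad
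\rd_\omega(v):=\Delta(\omega)
\left\lfloor\frac{\min(v,\omega)}{\Delta(\omega)}\right\rfloor .
\]
The function $\rd_\omega$ is nondecreasing, satisfies $\rd_\omega(v)\le v$,
and takes at most $1/\delta+1$ values on $[0,\infty]$.

The \emph{record} of a stack is a tuple $(k,r,(v_j)_{j\in\grid})$. Here $k$
is the number of completed retrievals, $r$ represents $r_0(k)$, and $v_j$ is
a lower bound on $u_{r_j(k)}$. Initially, $k=0$, $r=1$, and $v_j=u_{j+1}$. A
\emph{state} consists of one record per stack. It is \emph{final} if every
stack $s$ has $k=m_s$ and $r=m_s+1$.

A transition performs the next retrieval from a stack $s$, say its $k$th,
where $k\le m_s$. Let $k_t$ be the number of retrievals from stack $t$ after
this step, so that $k_s=k$. The demand of the step is
\begin{equation}\label{eq:z}
z=n(s)-k-\min_{t\le s}\bigl(n(t)-k_t\bigr).
\end{equation}
The transition chooses a scale $\omega$ and a position $j\in\grid$ with
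$v_j+j\ge z$. Its cost is $s\,j+\sum_{t<s}(m_t-k_t)$, and it updates the
record of stack $s$ by
\begin{equation}\label{eq:update}
r\leftarrow\begin{cases}k+1&\text{if }u_r\ge z,\\ r&\text{otherwise,}\end{cases}
\qquad
v_i\leftarrow\begin{cases}u_{k+i+1}&\text{if }i\ge j,\\
\rd_\omega(v_i)&\text{if }i<j.\end{cases}
\end{equation}

The algorithm computes a cheapest path from the initial state to a final
state. This path specifies the stack used in each cycle. Within each stack,
the algorithm retrieves the targets according to the greedy selection for
the demands~\eqref{eq:z}.

\subsection{The Approximation Guarantee}\label{sec:guarantee}

\begin{lemma}[Soundness]\label{lem:sound}
Every path from the initial state to a final state yields a feasible order
whose penalty is at most the cost of the path.
\end{lemma}

\begin{proof}
The minimum in~\eqref{eq:z} never increases along a path, so the demands of
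each stack satisfy~\eqref{eq:demand}. A target can be reached exactly when
its depth meets the demand. By Lemma~\ref{lem:greedy}(b), the update
maintains $r=r_0(k)$. Hence every greedy selection is proper, and the order
is feasible.

The update also maintains $v_i\le u_{r_i(k)}$. Indeed, if this holds before
step $k$, then $v_j+j\ge z$ implies $a_k\le j$. For $i\ge j$, we obtain
$r_i(k)=k+i+1$. For $i<j$, the value $v_i$ does not increase and $r_i$ does
not decrease. Thus the terms $s\,j$ sum to at least $\sum_bs(b)a_b$. The
remaining terms count the cross inversions exactly.
\end{proof}

Conversely, a path can follow an optimal order by choosing positions
slightly larger than $a_k$. The extra positions compensate for the rounding.
A large scale is needed only after a target with large $u_i$ has been passed
over, which requires a large demand. Since demands fall by at most one per
step, the following retrievals are deep enough to pay for the error.

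\begin{lemma}[Rounding error]\label{lem:error}
Let $P^*$ be the penalty of an optimal order. There is a path from the
initial state to a final state of cost at most $P^*+\varepsilon\,\OPT$.
\end{lemma}

We prove this lemma in Appendix~\ref{app:error}.

\begin{theorem}[Approximation scheme]\label{thm:scheme}
For $0<\varepsilon\le1$, a feasible order of energy at most
$(1+\varepsilon)\OPT$ can be computed in time
\[
n^{2m}\bigl(m\varepsilon^{-1}\log_2(2n)\bigr)^{O(m^2/\varepsilon)}
\ \le\ f(m,\varepsilon)\,n^{2m+1}
\]
for a computable function $f$. Hence the retrieval sequencing problem has an
efficient polynomial-time approximation scheme for every fixed number of
stacks.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:penalty}, \ref{lem:sound}, and~\ref{lem:error} give the
guarantee. To count the reachable records, note that~\eqref{eq:update} keeps
$v_i$ nondecreasing in $i$ and at most $u_{k+i+1}$. Fix $k$ and the most
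recent choices of $j$ and $\omega$. The values $v_i$ with $i\ge j$ are then
determined. The others form a nondecreasing sequence over at most
$1/\delta+1$ values, for which there are at most $(|\grid|+1)^{1/\delta}$
possibilities. There are $O(\log(mn/\varepsilon))$ scales, and each of $k$
and $r$ has at most $n+1$ values. A stack therefore has
$n^2(\delta^{-1}\log_2(2n))^{O(1/\delta)}$ reachable records.

The state graph is acyclic, and each state has
$O(m|\grid|\log(mn/\varepsilon))$ transitions. This gives the first bound.
The second follows because every fixed power of $\log n$ is $O(n)$.
\end{proof}

\section{A Variable Number of Stacks: Hardness of Approximation}\label{sec:apx}

In this section, we show that Theorem~\ref{thm:scheme} does not extend to a
variable number of stacks. We reduce from minimum vertex cover in cubic
graphs, which is APX-hard \citep{AK}. Throughout, APX-hardness refers to
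PTAS reductions. It implies that, for some constant $\varepsilon_0>0$, no
polynomial-time $(1+\varepsilon_0)$-approximation exists unless
$\mathrm P=\mathrm{NP}$. A \emph{block} is a maximal set of targets at
consecutive heights in one stack.

\subsection{The Construction}\label{sec:construction}

Let $G$ be a cubic graph with vertices $1,\dots,N$. It has $3N/2$ edges, and
the size $\vc(G)$ of a minimum vertex cover is at least $N/2$. Fix an
integer $M\ge4$, which controls the precision of the reduction, and let $L$
be the smallest integer with $L^2\ge4(M+4)$. Constants hidden in $O(\cdot)$
may depend on $M$. Set
\[
\gamma:=2N^4,\qquad U:=\gamma^3/2,\qquad S:=MU,\qquad
\ell_i:=1+(N+1-i)L\gamma\quad(0\le i\le N+1).
\]
Every stack contains $H:=\ell_0$ bins.

Stacks $1,\dots,S$ are the \emph{front stacks}. In each of them, every bin
except the top one is a target. They are followed by the \emph{rear stacks},
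which are $\gamma$ copies of each of the $4N$ types in
Table~\ref{tab:types}, in any order. In the table,
$\Gamma_i:=[\ell_i,\ell_i+\gamma-1]$ is a gap of $\gamma$ non-targets. The
rear stacks contain $R:=4N\gamma H=O(N^2\gamma^2)$ bins in total. For fixed
$M$, the total number of bins is polynomial in $N$.

\begin{table}[ht]
\caption{Types of rear stacks. All intervals consist of integers.}
\label{tab:types}
\centering\medskip
\begin{tabular}{lll}
\toprule
Type & Index set & Heights of the targets\\
\midrule
$V_i$ & vertices $i$ & $[\ell_i,H-1]$\\
$X_{ij}$ & edges $\{i,j\}$ with $i<j$ & $[\ell_j,H-1]\setminus\Gamma_i$\\
$Y_{ij}$ & edges $\{i,j\}$ with $i<j$ & $[1,H-1]\setminus\Gamma_j$\\
\bottomrule
\end{tabular}
\end{table}

A rear retrieval at height $z$ lifts nothing in the front if all front
stacks contain exactly $z$ bins. Creating such a level surface is expensive,
because of the non-target on top of each front stack. A good order therefore
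lowers the front in large steps and stops once for each vertex. A stop at
$\ell_i+\gamma$ represents putting $i$ into the cover, and a stop at
$\ell_i$ represents leaving it out.

The type $X_{ij}$ links two distant stops. Its upper block can be removed
cheaply at the stop $\ell_i+\gamma$. Otherwise, this block can be pulled
down later by removing $\gamma$ targets from beneath the surface. If the
front stops at $\ell_j+\gamma$, such removals are needed for the lower block
anyway. The same expense then serves both blocks.

\begin{lemma}[From covers to orders]\label{lem:upper}
For every vertex cover $C$ of $G$, there is a feasible order of energy at
most
\[
SU\Bigl(\tfrac{M+3}{2}N+|C|+O(1)\Bigr).
\]
\end{lemma}

\subsection{Recovering a Vertex Cover}

An arbitrary order need not lower the front stacks together, and it may stop
at other heights. We use Theorem~\ref{thm:sweep} to associate a set of stops
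with each front stack. Each of these sets defines a vertex cover, and an
averaging argument shows that the energy pays for the smallest of these
covers.

\begin{lemma}[From orders to covers]\label{lem:lower}
Given a feasible order $\pi$ with $E(\pi)\le2\,\OPT$, one can compute in
polynomial time a vertex cover $C$ of $G$ such that
\[
E(\pi)\ \ge\ SU\Bigl(\tfrac{M+3}{2}N+|C|-\tfrac{16}{M}N-O(1)\Bigr).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:apx}.

\begin{theorem}[APX-hardness]\label{thm:apx}
When the number of stacks is part of the input, the retrieval sequencing
problem is APX-hard. This holds even if all stacks have the same height,
heights are encoded in unary, and each stack contains at most two blocks of
targets. In particular, the problem is strongly NP-hard.
\end{theorem}

\begin{proof}
Given $0<\eta\le1$, set $M=\lceil128/\eta\rceil$ and
$\varepsilon=\eta/(4(M+5))$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower},
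an order of energy at most $(1+\varepsilon)\OPT$ yields a vertex cover $C$
with
\[
|C|\le\vc(G)+\varepsilon\,\tfrac{M+5}{2}N+\tfrac{16}{M}N+O(1)
\le\vc(G)+\tfrac{\eta}{4}N+O(1).
\]
Since $\vc(G)\ge N/2$, this is at most $(1+\eta)\vc(G)$ once $N$ exceeds a
constant depending on $\eta$. Smaller graphs are solved by enumeration.
\end{proof}

\section{Batching: Hardness with Two Targets per Cycle}\label{sec:batch}

In the SACRP of \citet{FGGN}, a cycle begins by lifting any number of bins
from the top of each stack. The robot then retrieves targets one after
another. It can take a target at height $h$ if exactly $h+1$ unlifted bins
remain in the target's stack and exactly $h$ remain in each stack to its
left. Afterward, the lifted bins are lowered, and each is charged once. We
consider a \emph{batch limit} $c$ on the number of targets per cycle. The
case $c=1$ is the retrieval sequencing problem, and $c=\infty$ is the SACRP.

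For $c=1$, Theorem~\ref{thm:exact} solves instances with at most three
targets per stack in $O(mn^3)$ time. Every larger limit makes this class of
instances hard.

\begin{theorem}[Hardness of batching]\label{thm:batch}
For every $c\in\{2,3,\dots\}\cup\{\infty\}$, minimizing the energy with
batch limit $c$ is APX-hard when the number of stacks is part of the input,
even if every stack contains at most three targets.
\end{theorem}

The reduction is given in Appendix~\ref{app:batch}. It represents each arc
of a digraph by two targets that can share a cycle. The heights are chosen
so that the arcs whose targets do share a cycle form an acyclic subgraph. As
in the reduction of \citet{FGGN}, a tall first stack makes the energy nearly
proportional to the number of cycles.

\section{Conclusion}\label{sec:conclusion}

With one target per cycle, bounding either dimension of the rack makes
near-optimal retrieval tractable. A bound on the height, or only on the
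number of targets per stack, gives an exact polynomial-time algorithm. A
bound on the number of stacks gives an efficient approximation scheme.
Without either bound, some fixed relative error is unavoidable in polynomial
time unless $\mathrm P=\mathrm{NP}$. The exact algorithm also identifies a
computational advantage of single-target retrieval that is lost as soon as
two targets may share a cycle.

These are worst-case results. The running times grow quickly with their
parameters, and we have not evaluated the algorithms experimentally. We
leave open whether retrieval sequencing has a constant-factor approximation
for unrestricted $m$ and $q$. It would also be useful to know whether $q$
and $m$ can be removed from the exponents of $n$ in
Theorems~\ref{thm:exact} and~\ref{thm:scheme}, and whether the approximation
scheme for fixed $m$ extends to a fixed batch limit $c\ge2$.

\begin{thebibliography}{7}

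\bibitem[Alimonti and Kann(2000)]{AK}
Alimonti P, Kann V (2000) Some APX-completeness results for cubic graphs.
\emph{Theoretical Computer Science} 237(1--2):123--134.

\bibitem[de~Melo da~Silva et~al.(2018)]{BRP}
de~Melo da~Silva M, Erdo\u{g}an G, Battarra M, Strusevich V (2018) The block
retrieval problem. \emph{European Journal of Operational Research}
265(3):931--950.

\bibitem[Fliedner et~al.(2025)]{FGGN}
Fliedner M, Golak J, G\"ul Y, Neumann S (2025) Order retrieval in compact
storage systems. Preprint, arXiv:2510.13268.

\bibitem[G\"ul(2026)]{Gul}
G\"ul Y (2026) Retrieval sequencing in a compact storage system with side
access. Preprint, arXiv:2610.40169.

\bibitem[Ibarra and Kim(1975)]{IK}
Ibarra OH, Kim CE (1975) Fast approximation algorithms for the knapsack and
sum of subset problems. \emph{Journal of the ACM} 22(4):463--468.

\bibitem[Karp(1972)]{Karp}
Karp RM (1972) Reducibility among combinatorial problems. Miller RE,
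Thatcher JW, eds., \emph{Complexity of Computer Computations}, 85--103
(Plenum Press, New York).

\bibitem[Lehnfeld and Knust(2014)]{LK}
Lehnfeld J, Knust S (2014) Loading, unloading and premarshalling of stacks
in storage areas: Survey and classification. \emph{European Journal of
Operational Research} 239(2):297--312.

\end{thebibliography}

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{The Sweep Decomposition and the Greedy Selection}\label{app:sweep}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
(a) In the sweep order, a target $a$ with $s(a)<s(b)$ precedes $b$ exactly
when $\varphi_a\ge\varphi_b$. This identifies the cross inversions. It also
shows that stack $t<s(b)$ contains $n_t(\varphi_b)$ bins when $b$ is
retrieved. Since $\varphi_b\le\lambda_{s(b)}\le n(t)$,
inequality~\eqref{eq:above} gives $n_t(\varphi_b)\ge\varphi_b\ge y_b$.

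(b) \emph{Step 1 (Removing violations).} Let $n^+(a)$ be the number of bins
in stack $s(a)$ immediately after $a$ is retrieved. Then $y_a\le n^+(a)$.
Call a pair $a\prec b$ a \emph{violation} if $y_b>n^+(a)$. Suppose that
there is one, and for the given $a$ choose the earliest such $b$. We have
$s(b)<s(a)$, since no later retrieval in stack $s(a)$ or to its right can
take place above height $n^+(a)$.

Consider the segment of the order from $a$ to $b$, inclusive. Move its
targets from stacks $1,\dots,s(b)$ to the beginning of the segment, keeping
the relative order within both parts. The order within each stack, and hence
every retrieval height, is unchanged. Each moved target sees the same
numbers of bins to its left as before, as does each target outside the
segment.

Let $w$ be an unmoved target of the segment. By the choice of $b$, we have
$y_w\le n^+(a)<y_b$. When $w$ is retrieved, the stacks $t>s(b)$ contain the
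same numbers of bins as before. Each stack $t\le s(b)$ contains as many bins
as it did just after the retrieval of $b$ in the old order, which is at
least $y_b$. Thus the new order is feasible. It has no new cross inversion,
and the pair $a,b$ is no longer inverted. The energy therefore decreases,
and after at most $\binom n2$ exchanges there is no violation.

\emph{Step 2 (Defining the levels).} For an order without violations, put
\[
\psi_b:=\min_{a\preceq b}n^+(a),\qquad
\varphi_b:=\max\bigl(\lambda_{s(b)}-q,\ \min(\lambda_{s(b)},\psi_b)\bigr).
\]
The values $\psi_b$ are nonincreasing along the order, so the levels are
nonincreasing within each stack. We have $y_b\le\psi_b$ and
$y_b\le\lambda_{s(b)}$, and hence $y_b\le\varphi_b$. If $b$ is the $k$th
target retrieved from stack $s$, then both $\psi_b$ and $\lambda_s-q$ are at
most $n(s)-k$. We thus obtain a plan satisfying~\eqref{eq:window}.

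If $s(a)<s(b)$ and $a\prec b$, then $\lambda_{s(a)}\ge\lambda_{s(b)}$ and
$\psi_a\ge\psi_b$, so $\varphi_a\ge\varphi_b$. Every cross inversion of the
sweep order is therefore a cross inversion of the given order. By
Lemma~\ref{lem:penalty}, the energy does not increase.

If $\pi$ is optimal, Step~1 makes no exchange and Step~2 removes no cross
inversion. The two orders then agree on every pair of targets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
The quantity $u_{r_j(k-1)}+j$ is nondecreasing in $j$. This proves the
equivalence in~(b). Moreover, step $k$ leaves the positions $j<a_k$
unchanged.

For~(a), we may assume $a_k\ge2$. Position $a_k-1$ is not permitted in step
$k$. The entry $i$ in position $a_k-2$ therefore satisfies
$u_i+a_k-2\le z_k-2<z_{k+1}$. It is still in that position in step $k+1$, so
$a_{k+1}\ge a_k-1$.

We complete~(b) by induction on $k$, with $a_0:=0$. If $j\ge a_k$, then
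$j+1\ge a_{k-1}$, and hence $r_j(k)=r_{j+1}(k-1)=k+j+1$.

For~(c), let another selection have positions $a'_k$ and entries $r'_j(k)$.
Suppose that $r_j(k-1)\ge r'_j(k-1)$ for all $j$, as is true for $k=1$. Then
position $a'_k$ is also permitted for the greedy selection, so
$a_k\le a'_k$. Every position that receives the next entry of the list in
the other selection therefore does so in the greedy selection. Hence
$r_j(k)\ge r'_j(k)$ for all $j$, and the induction continues. Finally, a
selection is proper exactly when its first remaining entry after $p$ steps
is $p+1$, and this entry can never exceed $p+1$.
\end{proof}

\subsection{The Rounding Error}\label{app:error}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Fix an optimal order. By Lemmas~\ref{lem:penalty} and~\ref{lem:greedy}(c),
we may assume that it uses the greedy selection for the demands~\eqref{eq:z}
in every stack. Our path uses the same sequence of stacks. It remains to
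choose the scales and positions, which we do for each stack separately.

Let $b_k$ be the target removed from the stack in step $k$, and let
$d_k=u_{b_k}+a_k\ge z_k$ be its depth. A target is \emph{skipped} in step
$k$ if its position is less than $a_k$. Let $W_k$ be the largest value $u_i$
of a target skipped in any of the steps $1,\dots,k$, with $W_k=0$ if there
is none. Let $\omega_k$ be the smallest scale that is at least $W_k$, and
put
\[
\beta_k:=\Delta(\omega_k)-1,\qquad j_k:=\lceil a_k+\beta_k\rceil_\grid .
\]
The sequences $W_k$, $\omega_k$, and $\beta_k$ are nondecreasing. If
$\beta_k>0$, then $\omega_k<2W_k$. Hence $\beta_k\le2\delta W_k$ for all
$k$. In step $k$, the path chooses $\omega_k$ and $j_k$.

\emph{Step 1 (The transitions are permitted).} Write $j=j_k$. If $j$ is the
largest grid value, then $v_j$ is never rounded and equals $\infty$.
Otherwise, $j\ge a_k+\beta_k$. Let $\kappa$ be the last step before $k$ with
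$a_\kappa\le a_k$, and let $\kappa'$ be the last step before $k$ with
$j_{\kappa'}\le j$. Either index is $0$ if there is no such step. Since the
sequence $\beta$ is nondecreasing, $\kappa'\ge\kappa$.

By Lemma~\ref{lem:greedy}(b), we have $b_k=\kappa+a_k+1$, and $b_k$ is
skipped in every step strictly between $\kappa$ and $k$. After step
$\kappa'$, the record has $v_j=u_{\kappa'+j+1}\ge u_{b_k}$. Let $\bar u$ be
the largest multiple of $\Delta(\omega_k)$ that does not exceed $u_{b_k}$.
For $\kappa'<i<k$, we have $\bar u\le u_{b_k}\le W_i\le\omega_i$, and
$\Delta(\omega_i)$ divides $\bar u$. The rounding in step $i$ therefore
preserves the inequality $v_j\ge\bar u$. Before step $k$,
\[
v_j+j\ \ge\ (u_{b_k}-\beta_k)+(a_k+\beta_k)\ \ge\ z_k .
\]
Thus the path exists. It ends in a final state because all greedy selections
are proper.

\emph{Step 2 (Charging the scales to the depths).} We claim that
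\begin{equation}\label{eq:charge}
\sum_kW_k\le5\sum_kd_k .
\end{equation}
Fix an integer $w$ with $1\le w\le\max_kW_k$, and let $k_0$ be the first
step with $W_{k_0}\ge w$. A target $i$ with $u_i\ge w$ is skipped in this
step, so $z_{k_0}>w$ and $u_{b_{k_0}}\ge w$. Call a step $k\ge k_0$
\emph{shallow} if $d_k<w$, and let $\nu$ be the number of shallow steps.

For a shallow step $k$, we have $u_{b_k}<u_{b_{k_0}}$. Hence $k>k_0$, and in
step $k_0$ the target $b_k$ occupies some position $j<a_{k_0}$. It stays
there until the greedy selection first uses a position of at most $j$. By
Lemma~\ref{lem:greedy}(a), that position is exactly $j$, so $a_k=j$.
Distinct shallow steps thus have distinct values $a_k<w$, which gives
$\nu\le w$.

At least $\nu$ steps follow step $k_0$. By~\eqref{eq:demand}, each of the
steps $k_0,\dots,k_0+\lfloor\nu/2\rfloor$ has $d_k\ge z_k\ge w/2$.
Consequently,
\[
\#\{k:W_k\ge w\}\ \le\ \#\{k:d_k\ge w\}+\nu
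\ \le\ \#\{k:d_k\ge w\}+2\,\#\{k:2d_k\ge w\}.
\]
Summing over $w$ proves~\eqref{eq:charge}.

\emph{Step 3 (The cost of the path).} By~\eqref{eq:grid} and $\delta\le1$,
we have $j_k\le a_k+\delta a_k+4\delta W_k$. Together with $a_k\le d_k$
and~\eqref{eq:charge}, this gives
$\sum_kj_k\le\sum_ka_k+21\delta\sum_kd_k$. Multiply by the stack index and
sum over the stacks. By~\eqref{eq:depth}, the cost of the path is at most
$P^*+21\delta m\,\OPT\le P^*+\varepsilon\,\OPT$.
\end{proof}

\subsection{The Reduction from Vertex Cover}\label{app:apx}

We use the notation of Section~\ref{sec:construction}. Note that
$SU=\Theta(\gamma^6)$ and $L\ge6$.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Set $z_0=H$ and $z_{N+1}=1$. For a vertex $i$, set $z_i=\ell_i+\gamma$ if
$i\in C$ and $z_i=\ell_i$ otherwise. We use two operations on a stack. To
\emph{drain} it at height $z$ is to retrieve the bin at height $z$ for as
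long as there is a target at that height. To \emph{dig} at height $z$ is to
retrieve the targets at heights $z-1,\dots,z-\gamma$, in this order. The
order has stages $i=1,\dots,N+1$, and all operations of stage $i$ are
performed at height $z_i$.

\emph{Step 1 (The front stacks).} Stage $i$ first processes the front stacks
from left to right. Each is drained, which brings its non-target to height
$z_i$, and then its target at height $z_i-1$ is retrieved. This leaves
exactly $z_i$ bins. All these retrievals are feasible. Only the last
retrieval from each stack lifts bins in other stacks, namely one in each
stack to its left. After stage $N+1$, no front target remains. The total
energy of the front retrievals is at most
\[
(N+1)S^2/2+SH^2=SU\bigl(MN/2+O(1)\bigr).
\]

\emph{Step 2 (The rear stacks).} Each stage then processes the rear stacks
from right to left, as follows.
\begin{itemize}
\item Type $V_i$: drain in stage $i$, and then dig if $i\in C$.
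\item Type $X_{ij}$ with $j\in C$: in stage $j$, drain, dig, and drain
again. The first two operations remove the lower block and bring the bottom
of the upper block to height $z_j$.
\item Type $X_{ij}$ with $j\notin C$: drain in stages $i$ and $j$. Since
$i\in C$, these operations remove the upper and the lower block,
respectively.
\item Type $Y_{ij}$: in stage $j$, dig if $j\notin C$. In either case, the
upper block now starts at height $z_j$, and we drain it. Drain the rest of
the lower block in stage $N+1$.
\end{itemize}
All rear targets are retrieved. A rear retrieval in stage $i\le N$ has
height at least $z_i-\gamma\ge z_{i+1}$ and leaves at least that many bins
in its stack. Thus every rear stack enters each stage $i$ with at least
$z_i$ bins, and processing them from right to left is feasible.

Draining a rear stack lifts no front bin, and digging lifts
$S\gamma(\gamma+1)/2$ front bins. One type digs for each vertex of $C$, and
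one type digs for each edge. With $\gamma$ copies per type, the rear
retrievals lift $SU(1+1/\gamma)(|C|+3N/2)$ front bins. They lift at most
$R^2=O(\gamma^5)$ rear bins. Adding these amounts to the bound of Step~1
proves the lemma.
\end{proof}

For the converse, we first analyze an idealized front. A \emph{stop set} is
a set $Z\subseteq[1,H]$ with $H\in Z$. A \emph{$Z$-schedule} of a rear stack
consists of an order of its targets and stops $\zeta_b\in Z$ that are
nonincreasing along this order and satisfy $y_b\le\zeta_b$. Target $b$ has
cost $\zeta_b-y_b$, which is at least $\max(0,\zeta_b-h(b))$. Let $D(Z)$ be
the minimum total cost of a $Z$-schedule, summed over the $4N$ types.

\begin{lemma}[Stop sets]\label{lem:stops}
From a stop set $Z$, one can compute in polynomial time a vertex cover $C_Z$
such that, for $4U\le t\le S$,
\[
t\,(|Z|-1)+\gamma D(Z)\ \ge\ tN+U\bigl(3N/2+|C_Z|\bigr).
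\]
For $1\le t<4U$, the inequality holds after subtracting $4NU$ from its
right-hand side.
\end{lemma}

\begin{proof}
The \emph{zone} of vertex $i$ is $(\ell_i-L\gamma/2,\ \ell_i+L\gamma/2]$.
The zones are disjoint and do not contain $H$. Let $\nu_i$ be the number of
stops in zone $i$, and define
\[
e_i:=\min\{z-\ell_i:z\in Z,\ z\ge\ell_i\},\qquad
x_i:=\bigl(\min(e_i/\gamma,1)\bigr)^2 .
\]
Call $i$ \emph{regular} if $\nu_i=1$ and $e_i\le L\gamma/2$. The only stop
in its zone is then $\ell_i+e_i$. Call an edge regular if both endpoints
are. We measure costs in units of $\gamma^2/2$.

\emph{Step 1 (The bottom of a stack).} In a stack of type $V_i$, no target
ever falls below height $\ell_i$. Every stop used is therefore at least
$\ell_i+e_i$. The lowest $e_i$ targets cost at least $1+\dots+e_i$, so the
stack costs at least $e_i^2/\gamma^2\ge x_i$ units.

In the same way, every target $b$ in a stack of type $X_{ij}$ costs at least
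its \emph{basic charge}
\[
\max\bigl(0,\ \ell_j+\min(e_j,\gamma)-h(b)\bigr).
\]
These charges sum to at least $x_j$ units. For stacks of type $Y$, we set
the basic charges to zero.

\emph{Step 2 (A gap).} Consider a stack whose gap is $\Gamma_i$, where $i$
is regular. Let $z$ be the stop of the last target retrieved from its upper
block. All targets of the upper block have stops of at least $z$. Moreover,
this last target must have fallen to height $z$ or below. At least
$\ell_i+\gamma-z$ targets of the lower block therefore precede it, and their
stops are also at least $z$. By regularity, one of the following cases
occurs.

If $z>\ell_i+2\gamma$, the lowest $\gamma$ targets of the upper block cost
at least $1+\dots+\gamma$, which is at least one unit.

If $z<\ell_i$, at most $\ell_i-z$ targets of the lower block have initial
height $z$ or more. At least $\gamma$ of the preceding targets thus have
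distinct initial heights below $z$. They cost at least one unit.

If $z=\ell_i+e_i$, we show that the cost exceeds the sum of the basic
charges by at least $1-x_i$ units. We may assume $e_i<\gamma$. Choose
$\gamma-e_i$ preceding targets of the lower block. The $r$th highest of them
has initial height at most $\ell_i-r$. For type $X_{ij}$, we also have
$\ell_j+\gamma\le\ell_i-r$. Its cost therefore exceeds its basic charge by
at least $z-(\ell_i-r)=e_i+r$. The claim follows from
$\sum_{r=1}^{\gamma-e_i}(e_i+r)\ge(\gamma^2-e_i^2)/2$.

For a regular edge $\{i,j\}$ with $i<j$, we apply these cases to the gap
$\Gamma_i$ of $X_{ij}$ and the gap $\Gamma_j$ of $Y_{ij}$. Together, the two
types cost at least
\begin{equation}\label{eq:edge}
\min(1,\ 1-x_i+x_j)+(1-x_j)=2-\max(x_i,x_j)
\end{equation}
units.

\emph{Step 3 (Rounding to a cover).} Let $J$ be the number of irregular
vertices. For a threshold $\theta\in[0,1)$, take all irregular vertices, all
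regular vertices with $x_i>\theta$, and one endpoint of each edge that is
still uncovered. Only $O(N)$ thresholds need to be tried; let $C_Z$ be the
smallest cover obtained. Averaging over a uniform $\theta$ gives
\begin{equation}\label{eq:cover}
|C_Z|\ \le\ J+\sum_{i\text{ regular}}x_i
+\sum_{\{i,j\}\text{ regular}}\bigl(1-\max(x_i,x_j)\bigr).
\end{equation}

\emph{Step 4 (Irregular vertices).} Put $F:=t/U\le M$. An irregular vertex
has $\nu_i\ge2$ or $e_i^2/\gamma^2>L^2/4\ge F+4$. In both cases,
$F\nu_i+e_i^2/\gamma^2\ge F+\min(F,4)$. A regular vertex has
$F\nu_i+e_i^2/\gamma^2\ge F+x_i$. There are at least $3N/2-3J$ regular
edges, and $|Z|-1\ge\sum_i\nu_i$. Step~1, \eqref{eq:edge},
and~\eqref{eq:cover} now give
\[
F(|Z|-1)+\frac{2D(Z)}{\gamma^2}\ \ge\
FN+\frac{3N}{2}+|C_Z|-\bigl(4-\min(F,4)\bigr)J .
\]
Multiplying by $U=\gamma^3/2$ and using $J\le N$ proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
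By Theorem~\ref{thm:sweep}(b), we may assume that $\pi$ is the sweep order
of a plan. By Lemma~\ref{lem:upper}, $E(\pi)=O(N\gamma^6)$. For each front
stack $t$, define the stop set
\[
Z_t:=\{z\in[1,H]:n_t(z)=z\},
\]
which contains $H$ by~\eqref{eq:above}. Let $C$ be a smallest cover among
the covers $C_{Z_t}$.

\emph{Step 1 (Each stop of stack $t$ costs at least $t$).} Let $z\in Z_t$
with $z<H$. Exactly $H-z$ targets of stack $t$ have level at least $z$.
By~\eqref{eq:plan}, the last of them has level exactly $z$. When it is
retrieved, the stack holds $z+1$ bins with a non-target on top, so the
retrieval height is at most $z-1$. By~\eqref{eq:above}, the cycle lifts a
bin in each of the stacks $1,\dots,t$. The retrievals from stack $t$
therefore use at least $t(|Z_t|-1)$ units of energy.

\emph{Step 2 (Later front stacks follow the stops of stack $t$).} For front
stacks $t<s$, let $B(t,s)$ be the number of targets of stack $s$ whose level
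is not in $Z_t$. Such a level $\varphi$ satisfies $n_t(\varphi)>\varphi$;
this includes $\varphi=0$, since stack $t$ is never empty. Each of these
retrievals therefore lifts a bin of stack $t$, and
\begin{equation}\label{eq:B}
\sum_{t<s\le S}B(t,s)\le E(\pi).
\end{equation}

For a rear target $b$, let $\zeta_b$ be the smallest element of $Z_t$ that
is at least $\varphi_b$. This defines a $Z_t$-schedule for every rear stack.
No level in $[\varphi_b,\zeta_b)$ belongs to $Z_t$, so
\[
n_s(\varphi_b)\ \ge\ n_s(\zeta_b)-B(t,s)\ \ge\ \zeta_b-B(t,s).
\]
The cycle of $b$ lifts $n_s(\varphi_b)-y_b$ bins of stack $s$. In total, the
rear retrievals thus lift at least $\gamma D(Z_t)-R\,B(t,s)$ bins of stack
$s$.

\emph{Step 3 (Averaging).} The number $S/N$ is an integer. By~\eqref{eq:B},
some shift $\sigma\in[1,S/N]$ satisfies
$\sum_{t\le S-\sigma}B(t,t+\sigma)\le N\,E(\pi)/S$. Apply Step~2 with
$s=t+\sigma$. Step~1 counts lifts in front cycles, whereas Step~2 counts
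lifts in rear cycles and uses each stack $s$ at most once. Hence
\[
E(\pi)\ \ge\ \sum_{t=1}^{S-\sigma}\bigl[t(|Z_t|-1)+\gamma D(Z_t)\bigr]
-\frac{RN\,E(\pi)}{S}.
\]
The last term is $O(N^4\gamma^5)=O(SU)$. By Lemma~\ref{lem:stops}, the sum
is at least
\[
\frac{N(S-\sigma)^2}{2}+(S-\sigma)\,U\Bigl(\frac{3N}{2}+|C|\Bigr)-16NU^2 .
\]
Since $\sigma\le S/N$, $S=MU$, and $|C|\le N$, this is at least
$SU\bigl(\frac{M+3}{2}N+|C|-\frac{16}{M}N-O(1)\bigr)$.
\end{proof}

\subsection{The Reduction for Batched Retrieval}\label{app:batch}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Let $G$ be a cubic graph with $N$ vertices. We use a bounded-degree form of
the reduction of \citet{Karp} from vertex cover to feedback arc set. To
avoid confusion with retrieval cycles, we call directed cycles
\emph{circuits}.

\emph{Step 1 (The digraph).} For each vertex $v$, create a path
$v_1\to v_2\to v_3\to v_4$. For each edge $\{v,w\}$, add one arc from
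$\{v_3,v_4\}$ to $\{w_1,w_2\}$ and one from $\{w_3,w_4\}$ to $\{v_1,v_2\}$.
Choose their endpoints so that, for every $v$, two of these arcs enter
$v_1$, one enters $v_2$, one leaves $v_3$, and two leave $v_4$. In the
resulting digraph $D_0$, every node has total degree three. Subdivide every
arc once to obtain a digraph $D_1$ with $10N$ nodes and $12N$ arcs, and
number these arcs $1,\dots,12N$.

\emph{Step 2 (The instance).} Each node of $D_1$ receives a stack of $60N+5$
bins. Arc $i$ has a \emph{head target} at height $5i$ in the stack of its
head. It has a \emph{tail target} at height $5i+\rho_i$ in the stack of its
tail, where $\rho_i\le2$ is the number of arcs with smaller number incident
to that node. Thus $\rho_i$ is the number of targets below the tail target.
Every stack contains at most three targets and always keeps at least $60N+2$
bins, which suffices to reach every target.

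In front of these stacks, place a stack with no targets and $60N+5+W$ bins,
where $W:=N(10N+1)(60N+5)$. Every cycle that retrieves a target lifts
between $W$ and $(1+1/N)W$ bins. We disregard cycles that retrieve nothing.

\emph{Step 3 (From solutions to covers).} The number of unlifted bins in the
first stack stays constant during a cycle. All targets of one cycle
therefore have the same height. The head target of arc $i$ always lies in
$[5i-2,5i]$, and its tail target always lies in $[5i,5i+2]$. Hence a cycle
retrieves either one target or the two targets of one arc. In the latter
case, call the arc \emph{paired}. Its head target then precedes all targets
below it, and its tail target follows all targets below it. A solution with
$k$ unpaired arcs has $12N+k$ cycles.

Suppose that a paired arc enters a node and another paired arc leaves it.
Whichever of their two targets in that stack is higher, the conditions above
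force the entering arc to be retrieved first. The paired arcs thus contain
no circuit.

Assign each arc of $D_1$ to the vertex of $G$ whose path contains the tail
of the corresponding arc of $D_0$. Every edge $\{v,w\}$ gives a circuit all
of whose arcs are assigned to $v$ or $w$. The vertices to which the unpaired
arcs are assigned therefore form a vertex cover of size at most $k$.

\emph{Step 4 (From covers to solutions).} Let $C$ be a vertex cover and
$A:=\{v_2\to v_3:v\in C\}$. Every circuit of $D_0$ traverses $v_2\to v_3$
and $w_2\to w_3$ for some edge $\{v,w\}$, so $D_0-A$ is acyclic.

The \emph{standard order} of a stack retrieves its head targets from top to
bottom and then its tail targets from bottom to top. If all stacks follow
their standard orders, both targets of arc $i$ are retrieved at height $5i$.

First, for each arc in $A$, retrieve the head target in the stack of its
subdivision node in a cycle of its own. Then process the nodes of $D_0$ in a
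topological order of $D_0-A$. Empty each node's stack in standard order,
retrieving each target together with the other target of its arc if that
target is still present. In every subdivision stack, the head target
precedes the tail target, so these stacks also follow their standard orders.
Two targets at the same height can share a cycle: we open the tunnel to the
right one, leave the left one unlifted, and retrieve the left one first. The
solution is therefore feasible for every $c\ge2$, and it has $12N+|C|$
cycles.

\emph{Step 5 (Preservation of the approximation ratio).} Let
$0<\varepsilon\le1$. By Steps~2--4, a $(1+\varepsilon)$-approximate solution
yields a vertex cover $C$ with
\[
12N+|C|\le(1+\varepsilon)(1+1/N)\bigl(12N+\vc(G)\bigr).
\]
Hence $|C|\le\vc(G)+13\varepsilon N+26\le(1+26\varepsilon)\vc(G)+26$. Graphs
with $N<52/\varepsilon$ are solved by enumeration. For all others,
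$|C|\le(1+27\varepsilon)\vc(G)$, which completes the reduction.
\end{proof}

\end{document}
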